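\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\req}[1]{(\ref{#1})}

\begin{document}

\title{The cost of replica symmetry in Minority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how efficient a Minority Game can be made without breaking
replica symmetry. We allow the Hamiltonian of the game to be modified by an
arbitrary term which does not depend on the strategy tables. We call the
ground state replica symmetric if all low energy states lie in one valley and
the predictability per agent does not vanish. We prove that the volatility per
agent of such a ground state is at least $\Sigma(\alpha)$, the value of an
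explicit variational problem, and that this bound is sharp for every
$\alpha=P/N$. For small $\alpha$ one has $\Sigma\sim\pi^2\alpha/32$. The best
Nash equilibrium lies strictly below $\Sigma$ for every $\alpha$, and its
volatility per agent vanishes faster than any power of $\alpha$.
\end{abstract}

\maketitle

When the collective behavior of heterogeneous agents is governed by a
disordered Hamiltonian, the shape of its landscape has an economic meaning. If
replica symmetry holds \cite{MPV}, there is essentially one state on which the
agents can settle. If it is broken, many distant states are almost equally
good, and one of them has to be selected. One would like a society to have
both small losses and a well defined outcome.

The minority game (MG) \cite{CZ} suggests that these two aims conflict.
Challet, Marsili and Zecchina \cite{CMZ} found that naive agents minimize a
replica symmetric (RS) Hamiltonian. The Nash equilibria have much smaller
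losses, but they break the symmetry. For the losses per agent in a Nash
equilibrium, the RS ansatz gave the lower bound
\begin{equation}
\sigma^2/N\ge\left[1-1/\sqrt{\pi\alpha}\,\right]_+^2 .
\label{CMZbound}
\end{equation}
The same paper proposed a reward $\eta$ which corrects for market impact. This
one-parameter family of rules was later analyzed, and its RS region located,
with replicas \cite{MCZ,DM} and with generating functionals \cite{HD}. These
results leave open whether some other rule could approach the efficiency of
the best Nash equilibrium while remaining RS.

This Letter shows that, at the level of ground states, no rule can, and it
finds the exact limit. The answer is the variational problem behind
Eq.~\req{CMZbound}, with the de Almeida--Thouless (AT) inequality \cite{AT}
imposed as a constraint.

The closest rigorous work is that of Vilucchio {\em et al.} \cite{VDRGK}. For
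non-convex regression with Gaussian data and a separable penalty, they prove
that the AT inequality, together with a weak convexity condition, is sufficient
for the RS formula (see also ref.~\cite{MS}). A converse is known for the
Sherrington--Kirkpatrick model \cite{Ton}. Optimal performance has been studied
within convex estimators \cite{convex}, and determined within Lipschitz
algorithms for perceptron models \cite{HSS}. A bound on all RS rules calls for
a converse which assumes nothing about the penalty. Ours allows it to be
non-convex and discontinuous, and to couple the agents in any way.

We use the model of ref.~\cite{CMZ} with exogenous information. There are $N$
agents and $P$ equally likely states $\mu$, with $P/N\to\alpha\in(0,\infty)$.
Strategy $s=\pm1$ of agent $i$ prescribes the action
$a^\mu_{s,i}=\omega_i^\mu+s\,\xi_i^\mu$, and the $a^\mu_{s,i}$ are independent
fair signs. Agents randomize independently, with $m_i=\avg{s_i}\in[-1,1]$. With
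$A^\mu=\sum_i a^\mu_{s_i,i}$, set
\[
x^\mu(m)=\sqrt{2/N}\,\avg{A^\mu}
=\sqrt{2/N}\sum_i(\omega^\mu_i+\xi^\mu_im_i),\qquad Q(m)=|m|^2/N,
\]
where $|\cdot|$ is the Euclidean norm. A bar denotes the average over $\mu$.
The predictability is $H=\overline{\avg{A}^2}=N|x|^2/2P$, and the volatility,
or total loss, is $\sigma^2=H+\sum_i\overline{\xi_i^2}(1-m_i^2)$. Hence,
uniformly in $m$,
\begin{equation}
\frac{\sigma^2}{N}=\cS(m)+o(1),\qquad
\cS(m)=\frac{|x(m)|^2}{2P}+\frac{1-Q(m)}{2}.
\label{S}
\end{equation}
Random error terms are meant in probability as $N\to\infty$, and ``whp'' means
with probability tending to one. Positive constants $c,C$ do not depend on $N$.
The best Nash equilibrium is the global minimum of $\sigma^2$ \cite{CMZ}. We
write $\sigma^2_{NE}$ for its value.

We consider all Hamiltonians of the form
\begin{equation}
\cH(m)=\sum_{\mu=1}^P L\big(x^\mu(m)\big)+R(m).
\label{cH}
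\end{equation}
The market term $L$ is a fixed even function with $L(0)=0$. Its derivative $G$
is $K$-Lipschitz, with $K\ge1$, and satisfies $xG(x)>0$ for $x\ne0$. The rule
$R:[-1,1]^N\to\R\cup\{+\infty\}$ is {\em any} non-random lower semicontinuous
function which is somewhere finite. It may depend on $N$. Up to normalization,
$L=x^2/2$ and $R=0$ give the naive game. The reward $\eta$ adds
$-\alpha\eta|m|^2/2$ to $R$. Finite memory, with a choice function $f_i$ from
scores to $m_i$, adds a term $V_i(m_i)$ with $V_i'\propto f_i^{-1}$.
Preferences, imitation and binding agreements among agents are allowed as well.

Let $m^*$ be a ground state, chosen measurably. We call $\cH$ {\em replica
symmetric} if
\begin{itemize}
\item[(i)] for every $\epsilon>0$ there is $\delta>0$ such that whp the set
$\{m:\cH(m)\le\cH(m^*)+\delta N\}$ has diameter at most $\epsilon\sqrt N$;
\item[(ii)] for some $c>0$, whp $H(m^*)\ge cN$.
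\end{itemize}
For example, both hold at every $\alpha$ for naive agents with finite memory
\cite{notaconvex}.

To state the bound, let $\Pi$ be a probability distribution on non-decreasing
functions $f:\R\to[-1,1]$. Let $[\,\cdot\,]$ denote the average over $f\sim\Pi$
and an independent standard normal $\zeta$, and put
\[
Q=[f(\zeta)^2],\qquad \kappa=[\zeta f(\zeta)],\qquad D=[f'(\zeta)^2].
\]
More precisely, let $C_l$ be the $\Pi$-average of the squared $l$-th
orthonormal Hermite coefficient of $f$. Then $Q=\sum_lC_l$ and
$D=\sum_l lC_l\le\infty$. Define
\begin{equation}
\Sigma(\alpha)=\inf_{\Pi:\ D\le 1+Q}
\left\{\frac12\left(\sqrt{1+Q}-\frac{\kappa}{\sqrt\alpha}\right)_+^2
+\frac{1-Q}{2}\right\}.
\label{Sigma}
\end{equation}
We prove the following three statements.

\medskip\noindent
(A) {\em For every $\alpha>0$ and every RS Hamiltonian of the form \req{cH},
$\sigma^2(m^*)/N\ge\Sigma(\alpha)-o(1)$.}

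\medskip\noindent
(B) {\em For every $\alpha>0$ and $\epsilon>0$ there is an RS Hamiltonian with
$\sigma^2(m^*)/N\le\Sigma(\alpha)+\epsilon$ whp. One can take $L=x^2/2$ and
\begin{equation}
R(m)=B\sum_iV_i(m_i)-BN\sqrt{\alpha\,(1+Q(m))},
\label{Ropt}
\end{equation}
where $B>0$ and the $V_i$ come from a fixed finite list of convex functions.}

\medskip\noindent
(C) {\em As $\alpha\to0$, $\Sigma(\alpha)/\alpha\to\pi^2/32$. For every
$\alpha>0$ there is $c(\alpha)>0$ such that whp
$\sigma^2_{NE}/N\le\Sigma(\alpha)-c(\alpha)$. For every $j$ and all
sufficiently small $\alpha$, whp $\sigma^2_{NE}/N\le\alpha^j$.}

\medskip
If the constraint in Eq.~\req{Sigma} is dropped, the optimum is
$f={\rm sign}$ and one recovers Eq.~\req{CMZbound}. The naive solution of
ref.~\cite{CMZ} corresponds to $f(\zeta)=\zeta\sqrt{(1+Q)/\alpha}$, clipped at
$\pm1$. For this $f$ the constraint says that the fraction of non-frozen agents
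is at most $\alpha$, and it is saturated at the transition
$\alpha_c\simeq0.3374$. The optimal rule \req{Ropt} describes agents with
finite memory, tailored choice functions, and a reward
$\eta=B/\sqrt{\alpha(1+Q(m))}$.

We begin the proofs by passing to Gaussian disorder. The pair
$\sqrt2(\omega_i^\mu,\xi_i^\mu)$ is centered with identity covariance. If it is
replaced by a standard normal pair, then
\[
x(m)=W\hat m,\qquad \hat m=(1,m/\sqrt N),\qquad |\hat m|^2=1+Q(m).
\]
Here $W$ is a $P\times(N+1)$ standard Gaussian matrix, with rows $W^\mu$ and
columns $W_0,\ldots,W_N$. The replacement is justified by the following fact.
{\em Let $k\in\{1,2\}$ and let $\ell:\R^k\to[0,\infty)$ have a Lipschitz
gradient. Let $\tilde R$ be non-random, bounded below and somewhere finite.
Then
\begin{equation}
\inf_{m^1,\ldots,m^k}\Big\{\sum_\mu
\ell\big(x^\mu(m^1),\ldots,x^\mu(m^k)\big)+\tilde R(m^1,\ldots,m^k)\Big\}
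\label{univ}
\end{equation}
is within $o(N)$ of a non-random number, which is the same for binary and for
Gaussian disorder.}

We use Lindeberg's method \cite{Lind}. In both ensembles, whp
$|x(m)|\le C\sqrt N$ and $|x(m)-x(m')|\le C|m-m'|$ for all $m,m'$. Round the
$m_i$ to a grid of mesh $\epsilon$, giving each grid point the infimum of
$\tilde R$ over its cell. Mollify $\ell$ on the scale $\epsilon$. Replace the
minimum by the free energy $F$ at inverse temperature $\beta=\epsilon^{-2}$.
These steps change Eq.~\req{univ} by $O(\sqrt\epsilon N)$, so it suffices to
treat $F$ at fixed $\epsilon$.

Write $\ell_\mu$ for the $\mu$-th term, and let $F_\mu$ and $\avg{\cdot}_\mu$
be the free energy and the Gibbs average without it. Jensen's inequality gives
$0\le F-F_\mu\le\avg{\ell_\mu}_\mu$. The right side has bounded moments, so
${\rm Var}\,F=O(N)$ by the Efron--Stein inequality. Next, $\ell\ge0$ implies
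$|\nabla\ell|^2\le C\ell$. The third derivatives of $F$ in one pair
$(\omega_i^\mu,\xi^\mu_i)$ are therefore at most
\[
CN^{-3/2}\,
\frac{\avg{(1+\ell_\mu^{3/2})e^{-\beta\ell_\mu}}_\mu}
{\avg{e^{-\beta\ell_\mu}}_\mu}
\le CN^{-3/2}\avg{1+\ell_\mu^{3/2}}_\mu .
\]
The inequality holds because an increasing and a decreasing function of
$\ell_\mu$ are negatively correlated. Exchanging the $NP$ pairs one at a time
thus changes $\E F$ by $O(\sqrt N)$, which proves the fact.

Condition (i) says that the infimum of $\cH(m)+\cH(m')$ over
$|m-m'|\ge\epsilon\sqrt N$ exceeds $2\min\cH$ by an amount of order $N$. By
Eq.~\req{univ}, it holds in both ensembles or in neither. Suppose that it
holds, and let $O(m)$ be whp bounded by $CN$ and $C\sqrt N$-Lipschitz. If $m_s$
minimizes $\cH+sO$, with $s>0$, then
\begin{equation}
O(m_s)\le\frac{\min(\cH+sO)-\min\cH}{s}\le O(m^*),\qquad
\cH(m_s)\le\min\cH+2CsN .
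\label{obs}
\end{equation}
By (i), the quotient is whp within $\epsilon N$ of $O(m^*)$ once $s$ is small.
Taking $O=|x|^2$ and $O=|m|^2$ shows that $H(m^*)/N$ and $Q(m^*)$ concentrate
around the same values in both ensembles. From now on the disorder is Gaussian.

We also need an elementary fact on cavity energies. {\em Let $e_N(y)$ be random
functions such that $e_N(y)-Ky^2/2$ is concave and $|e_N'(y)|\le K(1+|y|)$. Let
$\bar e_N$ be their conditional mean given some $\sigma$-field, and suppose
that the conditional variance of $e_N(y)$ is $o(1)$ for each $y$. Let $y_N$ be
conditionally a centered Gaussian, with variance whp in a fixed compact subset
of $(0,\infty)$. Then every supergradient of $e_N$ at $y_N$ equals}
\begin{equation}
\bar e_N'(y_N)+o(1).
\label{slope}
\end{equation}
Indeed, by equicontinuity $e_N-\bar e_N\to0$ uniformly on compact sets, so the
dependence between $e_N$ and $y_N$ is harmless. For fixed $\lambda>0$,
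concavity places the supergradient between
$\bar e_N'(y_N+\lambda)-K\lambda-o(1)$ and
$\bar e_N'(y_N-\lambda)+K\lambda+o(1)$. The function $\bar e'_N$ has uniformly
bounded variation on compact sets, and $y_N$ has a bounded conditional density.
So on $\{|y_N|\le M\}$ the mean gap between the two bounds is $O_M(\lambda)$.
Letting $\lambda\to0$ and then $M\to\infty$ gives Eq.~\req{slope}.

We now prove (A). The idea is that a single valley excludes chaos under small
changes of the disorder, in the spirit of ref.~\cite{Chat}, and that the
absence of chaos forces the AT inequality. For $0<t<1$, let a superscript $t$
refer to the game with disorder $tW+\sqrt{1-t^2}\,W'$, where $W'$ is an
independent copy of $W$. Let $p$ be the vector of ``prices''
$p^\mu=G(x^\mu(m^*))$.

Equation \req{obs} applies equally to $\cH(m)+\cH^t(m')$, with $O$ equal to
$m\cdot m'$, to $\sum_\mu G(x^\mu(m))^2$, or to
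$\sum_\mu G(x^\mu(m))G(x^{t,\mu}(m'))$. The perturbed minima have gradients in
$(W,W')$ of norm at most $C(\|W\|+\|W'\|)$, where $\|\cdot\|$ is the operator
norm. By the Gaussian Poincar\'e inequality their variance is $O(N)$, so these
observables concentrate too. It is therefore enough to prove (A) along
subsequences on which, for all rational $t$,
\[
Q(m^*)\to Q,\quad \frac{|x(m^*)|^2}{P}\to h^2,\quad \frac{|p|^2}{N}\to b^2,
\quad \frac{m^*\cdot m^{*t}}{N}\to q_t,\quad \frac{p\cdot p^t}{N}\to b^2\rho_t
\]
with non-random limits. The means converge as well, since $|x|\le\sqrt2\|W\|$.

First remove one state $\mu$. Let $n$ minimize $\cH_\mu=\cH-L(x^\mu)$, and put
$y_N=W^\mu\cdot\hat n$. Given the other rows, $y_N$ is Gaussian with variance
in $[1,2]$. We have
\[
\cH_\mu(n)+L(x^\mu(m^*))\le\cH(m^*)\le\cH(n)=\cH_\mu(n)+L(y_N).
\]
One consequence is $|x^\mu(m^*)|\le|y_N|$, so the $x^\mu(m^*)$ have bounded
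fourth moments. By (ii), a positive fraction of them then has modulus in a
fixed compact subset of $(0,\infty)$. Hence $b>0$. Since whp
$\sup|\cH-\cH^t|\le C\sqrt{1-t}\,N$ on the domain of $R$, condition (i) now
gives
\begin{equation}
q_t\to Q,\qquad\rho_t\to1\qquad\hbox{as }t\to1.
\label{nochaos}
\end{equation}

A second consequence is $\cH(n)\le\min\cH+o(N)$. By (i), $m^*$ lies whp in the
set $\cB=\{m:|m-n|\le\epsilon_N\sqrt N\}$, for some non-random
$\epsilon_N\to0$. Consider
\[
e(y)=\min_{m\in\cB}\big\{\cH_\mu(m)-\cH_\mu(n)
+L\big(y+W^\mu\cdot(\hat m-\hat n)\big)\big\}.
\]
At a minimizer, the argument of $L$ has modulus at most $|y|$. Hence
$|e'(y)|\le K|y|$, and $e(y)$ is $K|y|\epsilon_N$-Lipschitz in $W^\mu$. Its
variance given the other rows is thus $o(1)$. Moreover $e(y)-Ky^2/2$ is
concave, and whp $p^\mu$ is a supergradient of $e$ at $y_N$. By
Eq.~\req{slope}, $p^\mu=\bar e'(y_N)+o(1)$. This also holds in mean square,
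because both sides are bounded by $K|y_N|$.

Since $L$ is even, $\bar e'$ is odd. By the Hermite expansion, odd functions of
two jointly Gaussian variables are at most as correlated, in modulus, as the
variables themselves. Given the other rows of both games, the correlation of
$y_N$ and $y_N^t$ is $t(1+q_t)/(1+Q)+o(1)$. All of this holds for any sequence
$\mu=\mu(N)$, hence uniformly in $\mu$. Summing over $\mu$, we obtain
\begin{equation}
\rho_t\le\frac{1+q_t}{1+Q}.
\label{market}
\end{equation}

Next remove one agent $i$ from the market, by setting $W_i=0$ and leaving $R$
as it is. This changes $\cH$ by $O(\sqrt N)$, uniformly in $m$. Let $n$ now be
the ground state of the reduced game, let $p_0$ be its price vector, and define
$\cB$ around $n$ as before. By (i), whp $m^*\in\cB$, and $|p-p_0|=o(\sqrt N)$.
Put
\[
y_N=-\frac{p_0\cdot W_i}{\sqrt N},\qquad
e(y)=\min_{m\in\cB}\big\{\cH(m)+(y_N-y)\,m_i\big\}.
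\]
Given the other columns, $y_N$ is Gaussian with variance $b^2+o(1)$. The
gradient in $W_i$ of the expression in braces is $m_i\,(G(x(m))-p_0)/\sqrt N$.
On $\cB$ its norm is at most $K(\epsilon_N\|W\|/\sqrt N+|W_i|/N)$. So the
conditional variance of $e(y)$ is $o(1)$, by the Poincar\'e inequality.

The function $e$ is concave and $1$-Lipschitz, and whp $-m_i^*$ is a
supergradient at $y_N$. Thus Eq.~\req{slope} gives, in mean square and
uniformly in $i$,
\begin{equation}
m_i^*=f_i(\zeta_i)+o(1),\qquad \zeta_i=-\,p_0\cdot W_i/|p_0| .
\label{cavity}
\end{equation}
(If $p_0=0$, use any fixed unit vector.) Here $f_i:\R\to[-1,1]$ is
non-decreasing and depends only on the other columns, and $\zeta_i$ is a
standard normal independent of them. The function $f_i$ may be random and may
differ from agent to agent. This is why no assumption on $R$ is needed.

By Helly's theorem, the non-decreasing functions into $[-1,1]$ form a compact
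set in Gaussian mean square. Along a further subsequence, the law of $f_i$ with
$i$ uniform converges to some $\Pi$, and $[f^2]=Q$. Given the other columns of
both games, the correlation of $\zeta_i$ and $\zeta_i^t$ is $r_t+o(1)$, where
$r_t=t\rho_t$. For $t$ near $1$ we have $0<r_t<1$. The Hermite expansion and
the Cauchy--Schwarz inequality then give $q_t\le\sum_lC_lr_t^l$. Combining this
with Eq.~\req{market},
\[
(1+Q)(1-r_t)\ \ge\ Q-q_t\ \ge\ \sum_lC_l\,(1-r_t^l).
\]
Divide by $1-r_t$ and let $t\to1$, so that $r_t\to1$ by Eq.~\req{nochaos}. The
result is the AT inequality
\begin{equation}
D\le1+Q.
\label{ATineq}
\end{equation}

It remains to bound the predictability in terms of the same $\Pi$. We use
Gaussian integration by parts, after smoothing. For a function $F$ of the
disorder, let $M_tF=\E[F^t|W]$. This is the Ornstein--Uhlenbeck operator. It
satisfies $\nabla M_tF=tM_t\nabla F$ and $\E|\nabla M_tF|^2\le C(t)\,\E F^2$.
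Let $w=M_t\hat m^*$. Then $|w|\le\sqrt2$, $\E|\nabla w|^2\le2C(t)$ and
\begin{equation}
\E|w-\hat m^*|^2\le2(Q-q_t)+o(1).
\label{close}
\end{equation}
Let $w^{(\mu)}$ be the average of $w$ over row $\mu$, and let $\nabla^\mu$ be
the gradient in that row. Define two vectors in $\R^P$ by
\[
z^\mu=W^\mu\cdot w^{(\mu)},\qquad
d^\mu=\sum_{i=1}^N\frac{\partial w_i}{\partial W^\mu_i}.
\]
For a smooth vector field $v$ of a standard Gaussian vector $Z$, the second
order Stein formula \cite{BZ} gives
$\E(Z\cdot v-{\rm div}\,v)^2\le\E|v|^2+\E|\nabla v|^2$. Apply it in row $\mu$
to $v=w-w^{(\mu)}$, for which $\E|v|^2\le\E|\nabla^\mu w|^2$. Summing over
$\mu$ and recalling that $w_0=1$, we get
\begin{equation}
\E|Ww-z-d|^2\le4C(t).
\label{stein}
\end{equation}

To estimate $z$, let $Y_\mu=(z^\mu)^2-|w^{(\mu)}|^2$, which is centered given
the other rows. For $\nu\neq\mu$, replace $w^{(\nu)}$ in $Y_\nu$ by its average
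over row $\mu$. This makes $Y_\nu$ orthogonal to $Y_\mu$, and it changes
$Y_\nu$ in mean square by at most $C\,\E|\nabla^\mu w|^2$. Hence
$\E(\sum_\mu Y_\mu)^2=O(P^{3/2})$, and so $\E|z|=\sqrt P\,(\E|w|+o(1))$.

To estimate $d$, write $d=N^{-1/2}\sum_i\nabla_iM_tm_i^*$, where $\nabla_i$ is
the gradient in column $i$. The error term in Eq.~\req{cavity} contributes
$o(1)$ to each $\E|\nabla_iM_tm_i^*|$. The main term obeys
\[
\E|\nabla_iM_tf_i(\zeta_i)|\le\E f_i'(\zeta_i)=\E\,\zeta_if_i(\zeta_i).
\]
For non-smooth $f_i$, the inequality between the outer terms follows by
approximation in mean square. Thus $\E|d|\le\sqrt N(\kappa+o(1))$. Insert both
estimates in Eq.~\req{stein}, use Eq.~\req{close}, and let $N\to\infty$ and
then $t\to1$. This gives
\[
h\ge\sqrt{1+Q}-\kappa/\sqrt\alpha .
\]
Together with Eqs.~\req{S} and \req{ATineq}, this proves (A).

We turn to (B). Take $\Pi$ nearly optimal in Eq.~\req{Sigma}. Only three
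averages matter, so by Carath\'eodory's theorem we may take $\Pi$ finitely
supported. Mixing in a positive weight of frozen agents, $f\equiv1$, lowers
$D$, $\kappa$ and $1-Q$ by a common factor. At an arbitrarily small cost in the
objective, we can therefore arrange that
\[
\vartheta\equiv\frac{D}{1+Q}<1,\qquad B\equiv\sqrt{\alpha(1+Q)}-\kappa>0 .
\]
(If $B\le0$ at first, increase the weight until $B$ is just positive.) A slight
Ornstein--Uhlenbeck smoothing preserves both inequalities and makes every $f$
Lipschitz, with some constant $\Lambda$.

Assign functions $f_i$ to the agents in the proportions $\Pi$. Let
$U_i(y)=\int_0^yf_i$, and let $V_i$ be its Legendre transform. For all $m_i$
and $y$,
\begin{equation}
V_i(m_i)-ym_i+U_i(y)\ge\frac{(m_i-f_i(y))^2}{2\Lambda},
\label{young}
\end{equation}
and the left side vanishes at $m_i=f_i(y)$. With $L=x^2/2$ and $R$ as in
Eq.~\req{Ropt}, we can write
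\begin{equation}
\begin{aligned}
\frac{\cH(m)}{N}&=e_0+\frac12\Big(\frac{|x(m)|}{\sqrt N}-B\Big)^2+BJ(m),\\
J(m)&=\frac{|x(m)|}{\sqrt N}-\sqrt\alpha\,|\hat m|
+\frac1N\sum_iV_i(m_i)+[U(\zeta)],
\end{aligned}
\label{J}
\end{equation}
where $e_0=-B^2/2-B[U(\zeta)]$. We shall construct a state whose energy per
agent is close to $e_0$, and show that all distant states lie higher. The tools
are Bolthausen's iteration \cite{Bolt} and Gordon's inequality, as in
ref.~\cite{VDRGK}. To obtain a single valley, we apply the Gaussian comparison
after conditioning on the iteration, following Celentano \cite{Cel}.

Choose orthonormal vectors $u_j\in\R^{N+1}$ and $v_j\in\R^P$ in the order
$u_1,v_1,\ldots,u_k,v_k$, each as a function of what has been revealed so far.
After choosing $u_j$, reveal the part of $Wu_j$ orthogonal to
$v_1,\ldots,v_{j-1}$. After choosing $v_j$, reveal the part of $-W^Tv_j$
orthogonal to $u_1,\ldots,u_j$. At each stage the unrevealed block of $W$ is
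still standard Gaussian. Complete the revealed vectors with independent normal
components in the finitely many missing directions. This yields independent
standard Gaussian vectors $g_j\in\R^P$ and $\gamma_j\in\R^{N+1}$ such that, in
operator norm,
\begin{equation}
W=T-\Gamma^T+P_v\tilde WP_u+O(1),\qquad
T=\sum_{j\le k}g_ju_j^T,\quad \Gamma=\sum_{j\le k}\gamma_jv_j^T .
\label{decomp}
\end{equation}
Here $P_u$ and $P_v$ project orthogonally to all the $u_j$ and all the $v_j$,
and $\tilde W$ is an independent standard Gaussian matrix.

For $\zeta\in\R^{N+1}$, write $f(\zeta)=(f_i(\zeta_i))_{1\le i\le N}$. Start
from $m^1=f(\gamma_0)$, with $\gamma_0$ a further independent Gaussian vector,
and iterate
\[
y^j=T\hat m^j/|T\hat m^j|,\qquad m^{j+1}=f(\Gamma y^j).
\]
We choose $u_j$ so that $\hat m^j$ lies in the span of $u_1,\ldots,u_j$, and
$v_j$ so that $y^j$ lies in the span of $v_1,\ldots,v_j$. Each step then uses
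only vectors which have already been revealed.

At fixed $k$, the law of large numbers holds uniformly over linear combinations
of the Gaussian vectors with bounded coefficients. It therefore applies to
random coefficients as well. In particular, $T/\sqrt P$ is asymptotically an
isometry on the span of the $u_j$. Now let $\zeta=\sum_jc_j\gamma_j$ and
$\zeta'=\sum_jc'_j\gamma_j$, with $|c|=|c'|=1$, and let $m=f(\zeta)$,
$m'=f(\zeta')$. Up to $o(1)$,
\begin{equation}
|\hat m|^2=1+Q,\qquad \frac{\gamma_j\cdot\hat m}{\sqrt N}=\kappa c_j,\qquad
\cos(\hat m,\hat m')=\Phi(c\cdot c'),\qquad
\Phi(r)\equiv\frac{1+\sum_lC_lr^l}{1+Q}.
\label{lln}
\end{equation}
We have $\Phi(1)=1$ and $|\Phi'|\le\vartheta$ on $[-1,1]$, so
$1-\Phi(r)\le\vartheta(1-r)$. By induction,
$1-\cos(\hat m^j,\hat m^{j+1})\le\vartheta^j+o(1)$, and likewise for
$1-y^j\cdot y^{j+1}$. Equations \req{decomp} and \req{lln} give
\[
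x(m^k)/\sqrt N=\sqrt{\alpha(1+Q)}\;y^k-\kappa\,y^{k-1}+o(1).
\]
Equality in Eq.~\req{young} gives
$N^{-1}\sum_iV_i(m_i^k)=\kappa-[U(\zeta)]+o(1)$. Hence, as $N\to\infty$ and
then $k\to\infty$,
\begin{equation}
|x(m^k)|/\sqrt N\to B,\qquad Q(m^k)\to Q,\qquad \cH(m^k)/N\to e_0 .
\label{mk}
\end{equation}

For the lower bound, write $|x(m)|=\max_{|y|=1}y\cdot W\hat m$, insert
Eq.~\req{decomp}, and condition on everything but $\tilde W$. Let $g$ and
$\gamma$ be fresh standard Gaussian vectors. Gordon's inequality \cite{Gordon}
states that, for a non-random function $\psi$ and a non-random set of profiles
$m$,
\[
{\rm Prob}\Big\{\inf_m\max_y\,(y\cdot P_v\tilde WP_u\hat m+\psi(m,y))
<\lambda\Big\}
\le2\,{\rm Prob}\Big\{\inf_m\max_y\,(|P_u\hat m|\,g\cdot P_vy
-|P_vy|\,\gamma\cdot P_u\hat m+\psi(m,y))\le\lambda\Big\}.
\]
To bound $\inf J$ from below, we may therefore replace $y\cdot W\hat m$ by
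\[
y\cdot z-\hat m\cdot\zeta+O(1),\qquad
z=T\hat m+|P_u\hat m|\,g,\qquad \zeta=\Gamma y+|P_vy|\,\gamma .
\]
Choose $y=z/|z|$. Then $y\cdot z=\sqrt P\,(|\hat m|+o(1))$, and $\zeta$ is a
combination of $\gamma_1,\ldots,\gamma_k,\gamma$ with a unit coefficient
vector. By Eq.~\req{young}, the modified $J(m)$ is at least
\begin{equation}
\frac1N\sum_i\big\{V_i(m_i)-\zeta_im_i+U_i(\zeta_i)\big\}-o(1)
\ge\frac{\Delta^2}{2\Lambda}-o(1),\qquad
\Delta\equiv\frac{|m-f(\zeta)|}{\sqrt N},
\label{Delta}
\end{equation}
uniformly in $m$.

It remains to see that $\Delta$ is small only near $m^k$. Let
${\rm dist}(m,m')$ be the distance between the unit vectors along $\hat m$ and
$\hat m'$. The coefficient vectors of $\zeta$ and $\Gamma y^k$ have scalar
product $y\cdot y^k=\cos(\hat m,\hat m^k)+o(1)$. So Eq.~\req{lln} gives
${\rm dist}(f(\zeta),m^{k+1})\le\sqrt\vartheta\,{\rm dist}(m,m^k)+o(1)$. By the
triangle inequality,
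\[
(1-\sqrt\vartheta)\,{\rm dist}(m,m^k)\le\Delta+\sqrt{2\vartheta^k}+o(1).
\]
The lengths of $\hat m$ and $\hat m^k$ differ by at most $\Delta+o(1)$.
Therefore $|m-m^k|/\sqrt N\le C(\Delta+\vartheta^{k/2})+o(1)$, where $C$
depends only on $\vartheta$.

Now apply Gordon's inequality on the set $|m-m^k|\ge\epsilon\sqrt N$. For all
large $k$, Eqs.~\req{J} and \req{Delta} show that whp
$\cH/N\ge e_0+c\,\epsilon^2$ on this set, with $c$ independent of $k$. In view
of Eq.~\req{mk}, this proves (i). It also shows that $|x(m^*)|/\sqrt N\to B>0$,
which is (ii), and that $\cS(m^*)\to B^2/2\alpha+(1-Q)/2$. This limit is the
objective in Eq.~\req{Sigma}, so (B) is proved.

We finally prove (C), starting with small $\alpha$. Let
$\chi(m)=m-\frac4\pi\int_0^m\sqrt{1-s^2}\,ds$. Since $\chi(\pm1)=0$ and
$|\chi'|\le1$, we have $|\chi(m)|\le1-m^2$. Suppose that $D\le1+Q$. Integration
by parts, followed by the Cauchy--Schwarz and H\"older inequalities, gives
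\begin{equation}
\kappa=\frac4\pi\big[f'\sqrt{1-f^2}\,\big]+[\zeta\chi(f)]
\le\frac4\pi\sqrt{2(1-Q)}+3^{1/4}(1-Q)^{3/4}.
\label{kappa}
\end{equation}
If the objective in Eq.~\req{Sigma} is at most $\alpha$, then $1-Q\le2\alpha$
and $\kappa\ge(1-o(1))\sqrt{2\alpha}$ as $\alpha\to0$. By Eq.~\req{kappa}, this
forces $(1-Q)/2\ge(1-o(1))\,\pi^2\alpha/32$.

Conversely, give a fraction $s\sqrt{2\pi}$ of the agents the function
\begin{equation}
f(\zeta)=\sin\Lambda\zeta\quad\hbox{for }|\Lambda\zeta|\le\pi/2,\qquad
f(\zeta)={\rm sign}\,\zeta\quad\hbox{otherwise},
\label{sine}
\end{equation}
and freeze the others. For large $\Lambda$ one has $\kappa\sim2s$,
$1-Q\sim\pi s/2\Lambda$ and $D=\Lambda^2(1-Q)$. Take
$s=(1+\epsilon)\sqrt{\alpha/2}$ and $\Lambda=4(1-\epsilon)/\pi s$. For small
$\alpha$ the constraint holds and the first term of the objective vanishes. The
second term is $(1+O(\epsilon))\,\pi^2\alpha/32$. Hence
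$\Sigma(\alpha)/\alpha\to\pi^2/32$. In this limit a constant reward $\eta$ is
enough \cite{notaeta}.

Next fix $\alpha$. The choice $f=\lambda\tanh\zeta$, with $\lambda$ small,
shows that $\Sigma(\alpha)<1$. The objective is at least
$1-\kappa\sqrt{2/\alpha}$, so every nearly optimal $\Pi$ has $\kappa\ge c$. By
Eq.~\req{kappa}, it also has $1-Q\ge c$. The ground state in (B) thus has a set
$I$ of $\lfloor c_1N\rfloor$ agents with $|m_i^*|\le1-c_1$, where $c_1>0$ does
not depend on $\epsilon$.

Let $W_I$ consist of the columns in $I$. By the Marchenko--Pastur law,
$W_I^TW_I/P$ has at least $c_2N$ eigenvalues below $1-c_2$. For a fixed $I$
this fails with probability at most $e^{-cN^2}$ \cite{GZ}, so whp it holds for
all $I$ of this size. Intersect the corresponding eigenspace with $[-1,1]^I$,
and take an extreme point $v$. It has at least $c_2N$ coordinates equal to
$\pm1$. The profiles $m^*\pm c_1v$ lie in the cube, and
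\[
\frac{\cS(m^*+c_1v)+\cS(m^*-c_1v)}{2}-\cS(m^*)
=\frac{c_1^2}{2N}\Big(\frac{|W_Iv|^2}{P}-|v|^2\Big)\le-\frac{c_1^2c_2^2}{2}.
\]
Taking $\epsilon$ small gives $\min\cS\le\Sigma(\alpha)-c(\alpha)$ whp. By
Eq.~\req{univ}, the same holds for binary disorder.

For the last claim of (C), we combine a second moment calculation, of the kind
used for the symmetric perceptron \cite{APZ}, with Gaussian concentration.
Split the agents into $j$ groups of size $n\sim N/j$, and let the groups choose
pure strategies in turn. Let $X$ be the $P\times n$ block of $W$ which belongs
to the current group. Let $y$ be the part of $\sqrt N x$ accumulated so far,
and suppose that $|y|=rn$ with $r\le1$. Initially $y=\sqrt NW_0$ and
$r\sim j\sqrt\alpha$. Define $\tau>0$ by $P\ln(1+1/\tau)=n/2$, and let
\[
Z=\sum_{s\in\{\pm1\}^n}\exp\big(-|y+Xs|^2/2\tau n\big).
\]
Put $\lambda=1/(1+\tau)$, and let $q$ be the overlap of two independent uniform
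sign vectors. Gaussian integration gives $\E Z\ge2^ne^{-3n/4}$ and
\[
\frac{\E Z^2}{(\E Z)^2}
=\E_q\,(1-\lambda^2q^2)^{-P/2}\exp\frac{nr^2\lambda^2q}{1+\lambda q}
\le\E_q\,e^{nq^2/4+nr^2|q|}\le(n+1)\,e^{nr^4}.
\]
Here we used $-\ln(1-\lambda^2q^2)\le q^2\ln(1+1/\tau)$, and the fact that each
value of $q$ has probability at most $e^{-nq^2/2}$.

By the Paley--Zygmund inequality, $\min_s|y+Xs|\le n\sqrt{2\tau}$ with
probability at least $e^{-nr^4}/(4n+4)$. This minimum is $\sqrt n$-Lipschitz in
$X$, so by concentration it is whp at most
$n(\sqrt{2\tau}+\sqrt2\,r^2+o(1))$. Each group thus replaces $r$ by at most
$\sqrt2\,r^2$, plus a term which is exponentially small in $1/\alpha$. After
$j$ groups, $\cS=O_j(\alpha^{2^j-1})$. Since $j$ is arbitrary, Eq.~\req{univ}
completes the proof of (C).

Numerical evaluation of the trial functions \req{sine} shows how much room
there is below the naive game. At $\alpha_c$, giving $\Lambda=\pi/0.96$ to
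$90\%$ of the agents yields $\Sigma(\alpha_c)\le0.096$, while the solution of
ref.~\cite{CMZ} has $\sigma^2/N\simeq0.114$. For large $\alpha$, giving
$\Lambda=\pi/1.1$ to all agents yields $1-\Sigma\ge1.03/\sqrt\alpha$. This is
over $90\%$ of the gain $2/\sqrt{\pi\alpha}$ allowed by Eq.~\req{CMZbound},
whereas naive agents gain only $O(1/\alpha)$.

To conclude, $\Sigma(\alpha)$ is the exact limit on the efficiency of RS ground
states of the Hamiltonians \req{cH}. Replica symmetry costs little when agents
are few. In a crowded market it costs a factor which grows faster than any
power of $1/\alpha$, whatever the rule $R$. These statements concern ground
states, and we have not addressed whether a given learning dynamics reaches
them. The lower bound also leaves out single valleys with $H/N\to0$, where the
cavity fields vanish. We expect it to hold there too, but we have no proof.

\begin{thebibliography}{99}
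\bibitem{notaconvex} More generally, let $L=x^2/2$ and let $R$ be strongly
convex, uniformly in $N$. Then (i) is immediate. If $m^0$ minimizes $R$, the
optimality condition for $m^*$ gives $|m^*-m^0|\le C|x(m^*)|$, and hence
$|x(m^0)|\le C|x(m^*)|$. Since $m^0$ is non-random, whp $|x(m^0)|^2\ge P/2$.
This gives (ii).
\bibitem{notaeta} Replace the square root in Eq.~\req{Ropt} by its tangent at
$Q(m)=Q$. Then $R$ becomes a sum of single-agent terms, with a constant $\eta$.
This lowers $J$ by
$\sqrt\alpha\,(|\hat m|-\sqrt{1+Q})^2/(2\sqrt{1+Q})
\le\sqrt\alpha\,\Delta^2/4+o(1)$. By Eq.~\req{Delta}, the proof of (B) still
works when $\Lambda\sqrt\alpha<2$. The functions \req{sine} used for small
$\alpha$ have $\Lambda\sqrt\alpha\le4\sqrt2/\pi<2$.
\end{thebibliography}

\end{document}
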